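\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title[The price of exact convergence on directed graphs]{On the price of exact convergence on directed graphs: gradient-push is optimal among stable linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient-push algorithm tolerates large stepsizes but stops short of the minimizer. Push-DIGing converges linearly to the minimizer but diverges unless it is tuned to the network. We prove that on directed graphs this conflict is unavoidable for every linear method, whatever its memory, message size and schedule of coefficients. Suppose that a method reaches accuracy $\varepsilon$ in $T$ rounds on well-connected networks. Then on some other directed network, with convex costs that may change between gradient evaluations, it amplifies its data by a factor $\exp(\Omega(\log^2(1/\varepsilon)/T))$. A restarted gradient-push algorithm attains this trade-off up to a $\log\log(1/\varepsilon)$ factor in the exponent, and gradient-push itself is optimal up to a constant among the methods that are as stable as it is. We also prove that every linearly convergent linear method with boundedly many gradient evaluations per round diverges exponentially on some fixed directed network, even when it starts at a point that minimizes the total cost at all times. On undirected graphs there is no such conflict.
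\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{goal}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the cost $f_i$ is known to agent $i$ alone and the agents exchange vectors along the edges of a directed graph. The basic method for this setting is the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO}. With a column stochastic matrix $W$ and $y_i(0)=1$, it reads
\begin{equation}\label{gp}
\begin{aligned}
w_i(t+1)&=\sum_j W_{ij}x_j(t), & y_i(t+1)&=\sum_j W_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)}, & x_i(t+1)&=w_i(t+1)-\alpha(t)\nabla f_i(z_i(t+1)).
\end{aligned}
\end{equation}
It is also used when the costs change from one evaluation to the next, as in online optimization \cite{AGL} and mini-batch training \cite{ALBR}.

Choi, Kim and Yun \cite{CKY} proved that \eqref{gp} with a small constant stepsize $\alpha$ is bounded and converges linearly to an $O(\alpha)$-neighborhood of the minimizer. The admissible range of $\alpha$ was enlarged in \cite{CCK}. Methods that correct this bias converge linearly to the minimizer itself. They include Push-DIGing/ADD-OPT \cite{NOS,XXK}, DEXTRA \cite{XK} and Push-Pull \cite{PSXN}, and their guarantees require parameters adapted to the network. In the experiments of \cite{CKY,CCK}, Push-DIGing diverges at stepsizes for which gradient-push works well, and this led to a hybrid of the two. A third possibility is to insert many averaging rounds between gradient steps, as in NEAR-DGD$^+$ \cite{BBKW} and in \cite{RLGKS}. This gives accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds.

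On undirected graphs one does not have to choose. NIDS and exact diffusion \cite{LSY,YYZS} are exact and linearly convergent with a stepsize that ignores the network. This suggests two questions.

\medskip
\noindent\emph{\textbf{Question 1}: Is there a method that converges linearly on well-connected directed graphs and, like gradient-push, does not blow up on the others?}

\medskip
\noindent\emph{\textbf{Question 2}: If not, how fast can such a stable method be, and how much stability must be given up for a given gain in speed?}
\medskip

We answer both questions for \emph{linear methods}, that is, for arbitrary prescribed sequences of linear combinations, gradient evaluations and multiplications by $W$. Stability is measured by the \emph{amplification}, which is the largest possible size of the output when each evaluation returns the gradient of some normalized smooth convex function. The answer to Question 1 is negative (Theorem \ref{thm-div}). The answer to Question 2 is the trade-off in Table \ref{tab} (Theorems \ref{thm-low} and \ref{thm-up}).

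\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Method & Graphs & Rounds & Amplification\\ \hline
NIDS (Proposition \ref{prop-und}) & undirected & $O(R/\lambda)$ & $O(R/\lambda)$\\ \hline
Gradient-push with idle rounds & directed & $O(R^2/\lambda)$ & $O(R)$\\ \hline
Restarted gradient-push, $m$ stages & directed & $O(R^2/(\lambda m))$ & $(CR/m)^m$\\ \hline
Every linear method & directed & $T$ & $\ge cR\,e^{cR^2/(\lambda T)}$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Rounds needed for accuracy $e^{-R}$, with $R$ large, on well-conditioned problems over balanced networks with $\sigma_W\le e^{-\lambda}$ and $\lambda\le1$. The last column is the worst case over all balanced networks of the stated type.}\label{tab}
\end{table}

The earlier negative results known to us concern restricted algorithms. Gharesifard and Cort\'es \cite{GC} showed that one saddle-point dynamics fails on a balanced digraph. Tegling, Bamieh and Sandberg \cite{TBS} showed that higher-order consensus protocols with fixed gains lose stability on large networks, in particular on directed rings. Qu and Li \cite{QL} and Sundararajan, Van Scoy and Lessard \cite{SVL1} ruled out exact convergence for certain methods without auxiliary states, and \cite{SVL2} bounds the rates of a time-invariant family. The lower bounds for general algorithms \cite{SBBLM,KGRG} are proportional to $\log(1/\varepsilon)$ and do not involve stability. Our theorems put no restriction on the memory, on the signs of the coefficients or on their dependence on time. In particular they cover hybrids, restarts, momentum and multiple averaging rounds.

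We regard a method as a polynomial in two noncommuting variables, the network and the curvature. The proof compares two estimates of this polynomial at one pair of $2\times2$ matrices.
\begin{itemize}
\item Accuracy, continued analytically, forces the polynomial to be large at a pair in which averaging is an \emph{oblique} projection.
\item That pair is very close to one realized by a directed network with convex costs, so stability forces the polynomial to be small there.
\end{itemize}
The use of polynomial growth inequalities for lower bounds is classical. Our view of inexact averaging as a noisy input was suggested by Sherstov's robust polynomials \cite{S}, although no result of that paper is used.

Section \ref{sec-2} defines linear methods and collects basic tools, and Section \ref{sec-3} states the results. Section \ref{sec-4} reduces the problem to $2\times2$ matrices, and Section \ref{sec-5} proves the main estimate. The lower bounds are derived in Section \ref{sec-6} and the upper bounds in Section \ref{sec-7}. The appendix describes the mechanism informally.

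\section{Linear methods and related basic results}\label{sec-2}

A \emph{network} is a nonnegative column stochastic matrix $W$ with positive diagonal whose graph is strongly connected. It is \emph{balanced} if it is also row stochastic. Let $p$ be its Perron vector with $\sum_ip_i=1$, let $W^\infty=p1_n^\top$, and let $J=\frac1n1_n1_n^\top$. As in \cite{CKY}, put
\[
\sigma_W=\|\diag(p)^{-1/2}(W-W^\infty)\diag(p)^{1/2}\|,\qquad \delta=\sup_{t\ge0}\max_i\frac1{(W^t1_n)_i},
\]
where $\|\cdot\|$ is the spectral norm. Then $\sigma_W<1$ and $\delta<\infty$, and $W$ and $W^\infty$ have norm one after the same conjugation \cite[Section 2]{CKY}. We set $\Gamma_W=\delta\,(\max_ip_i/\min_ip_i)^{1/2}$. For a balanced network, $\sigma_W=\|W-J\|$ and $\Gamma_W=1$.

We write $|\cdot|$ for the Euclidean norm. For $z=(z_1,\dots,z_n)$ with $z_i\in\mathbb R^d$ we put
\[
\|z\|=\Big(\frac1n\sum_i|z_i|^2\Big)^{1/2},\qquad \nabla F(z)=(\nabla f_1(z_1),\dots,\nabla f_n(z_n)).
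\]
Matrices of size $n$ act on the agent index, and a vector of $\mathbb R^d$ is identified with $n$ copies of itself. We normalize the smoothness constant to $1$ and the starting point to $0$.

In a \emph{linear method}, every agent keeps a list of vectors of $\mathbb R^d$, which initially contains only $0$. All agents execute the same sequence of instructions, of the following three kinds.
\begin{itemize}
\item Append a prescribed real linear combination of listed vectors.
\item (\emph{Oracle call}.) Append the gradient of the local cost at a listed vector.
\item (\emph{Round}.) For each of any finite number of listed vectors $v$, append $\sum_jW_{ij}v_j$.
\end{itemize}
One listed vector $z_i$ is the output. The instructions are fixed in advance. They may depend on $n$, $d$, the target accuracy and the class of problems, but not on $W$ or on the costs.

All our lower bounds use balanced networks, on which the push-sum weights $y_i$ equal $1$. On these networks gradient-push, Push-DIGing, DEXTRA, Push-Pull with both matrices equal to $W$, and the hybrid of \cite{CKY,CCK} are linear methods, for every prescribed choice of stepsizes.

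We attach two quantities to a method.
\begin{itemize}
\item It is \emph{$\varepsilon$-accurate for $\sigma$} if $\|z-x_*\|\le\varepsilon$ on every balanced network with $\sigma_W\le\sigma$ and for all fixed costs
\[
f_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad \tfrac14I\preceq H_i\preceq\tfrac34I,\quad |b_i|\le1 .
\]
Here $x_*$ is the solution of \eqref{goal}.
\item Its \emph{amplification} $\cM(W)$ is the supremum of $\|z\|$ over all runs on $W$ in which each oracle call of each agent returns the gradient of a convex $1$-smooth function $\phi$ with $|\nabla\phi(0)|\le1$. The function $\phi$ may differ from call to call.
\end{itemize}
For such $\phi$ and $0\le\alpha\le2$, the map $x\mapsto x-\alpha\nabla\phi(x)$ is nonexpansive, so
\begin{equation}\label{nonexp}
|x-\alpha\nabla\phi(x)|\le|x|+\alpha .
\end{equation}
Hence gradient-push with stepsizes in $[0,2]$ has $\cM(W)\le\sum_t\alpha(t)$ on every balanced network.

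\begin{lem}\label{lem-poly}
For each linear method with at most $T$ rounds there is a real polynomial $P$ in two noncommuting variables with the following property. If the oracle of agent $i$ is the affine map $x\mapsto\frac12(I-C_i)x-b_i$, where $C_i$ is any matrix, then
\[
z=P\big(W\otimes I_d,\diag(C_1,\dots,C_n)\big)\,b .
\]
The degree of $P$ is at most $T$ in the first variable, and at most the number of oracle calls in the second.
\end{lem}
\begin{proof}
Every listed vector has this form, by induction on the instructions. Only a round raises the first degree, only an oracle call raises the second, and each does so by at most one.
\end{proof}

We need four classical facts about holomorphic functions with matrix values. Fix an integer $K\ge1$. If $Q$ is a holomorphic function of a matrix $C$ near $0$, and $Q_k$ is the homogeneous part of degree $k$ of its Taylor series, we put
\[
Q^\sharp(C)=\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)Q_k(C).
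\]

\begin{lem}\label{lem-cx}
\begin{enumerate}
\item[(a)] If $Q$ is a polynomial of degree at most $k$ in $\zeta\in\mathbb C$ and $\|Q\|\le A$ on $|\zeta|=t$, then $\|Q(\zeta)\|\le A\max\{1,|\zeta|/t\}^k$.
\item[(b)] If $Q$ is a polynomial with $\|Q\|\le A_0$ on $|\zeta|=t<1$ and $\|Q\|\le A_1$ on $|\zeta|=1$, then $\|Q(t^\theta)\|\le A_0^\theta A_1^{1-\theta}$ for $0\le\theta\le1$.
\item[(c)] If $Q$ is holomorphic near $\{|\zeta|\le3\}$, with $\|Q\|\le A_1$ there and $\|Q\|\le A_0\le A_1$ on $[-3,3]$, then $\|Q(\ii)\|\le\sqrt{A_0A_1}$.
\item[(d)] If $Q$ is holomorphic near $\{\|C\|\le t\}$ and $\|Q\|\le A$ there, then $\|Q^\sharp(C)\|\le A\max\{1,\|C\|/t\}^K$ for every $C$.
\end{enumerate}
\end{lem}
\begin{proof}
Pairing with unit vectors reduces everything to scalar functions. Part (a) is the maximum principle for $Q(\zeta)$ and $\zeta^kQ(1/\zeta)$. Part (b) is Hadamard's three circles theorem. Part (c) is the two-constants theorem in the upper half-disc, since the harmonic measure of the arc at $\ii$ is $\frac4\pi\arctan\frac13<\frac12$. In (d), if $\|C\|\le t$, then $Q^\sharp(C)$ is the average of $Q(e^{\ii\theta}C)$ against the Fej\'er kernel, which is a probability density. For larger $C$, apply (a) to $\zeta\mapsto Q^\sharp(\zeta C)$.
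\end{proof}

\section{Main results}\label{sec-3}

Throughout the paper, $\sigma\in(0,1)$, $\varepsilon\in(0,1)$ and
\[
\lambda=\log(1/\sigma),\qquad R=\log(1/\varepsilon).
\]
The lower bounds hold in every dimension $d\ge4$.

\begin{thm}\label{thm-low}
There are absolute constants $c_0,C_0>0$ with the following property. Let $R\ge C_0$ and $T\ge R\max\{1,1/\lambda\}$, and put
\[
X=\frac{R^2}{\lambda T}.
\]
Let $n=2N^2$ for an integer $N\ge C_0\sqrt{T/(1+X)}$. If a linear method for $n$ agents uses at most $T$ rounds and is $\varepsilon$-accurate for $\sigma$, then there is a balanced network $W$ on $n$ agents, with $\sigma_W\le\cos(\pi/N)$, such that
\[
\cM(W)\ge c_0R\,e^{c_0X}.
\]
\end{thm}

The lower bound on $T$ is no restriction, because $T$ is only an upper bound for the number of rounds. The number of oracle calls is arbitrary. In Theorem \ref{thm-low} the network depends on $T$. For a linearly convergent method, one network and one run suffice.

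\begin{thm}\label{thm-div}
Consider a linear method that runs forever, produces an output $z(T)$ after round $T$, and has made $O(T)$ oracle calls by then. Suppose that there are $A,\omega>0$, independent of $n$, such that $z(T)$ is $Ae^{-\omega T}$-accurate for $\sigma$ for all $T$ and $n$. Then there are a balanced network, a number $\mu>0$ and a run of the method with
\[
\limsup_{T\to\infty}\|z(T)\|^{1/T}>1 .
\]
In this run, every oracle call of agent $i$ is answered by a quadratic cost with Hessian between $\mu I$ and $I$ and with gradient $-b_i$ at the origin. The vectors $b_i$ do not change, and they satisfy $|b_i|\le1$ and $\sum_ib_i=0$.
\end{thm}

Thus the total cost is strongly convex at every call and is always minimized at the starting point. Only the curvature varies.

Next we show that Theorem \ref{thm-low} is nearly attained. The upper bound holds on unbalanced networks as well, under the assumptions of \cite{CKY}.
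\begin{itemize}
\item (F1) Each $f_i$ is $1$-smooth, not necessarily convex, and we normalize $|\nabla f_i(0)|\le1$.
\item (F2) The total cost $f$ is $\beta$-strongly convex. We take $\beta\le\frac12$ and write $\kappa=1/\beta$.
\end{itemize}
Let $A_g=\diag(W^g1_n)^{-1}W^g$, which is computed by $g$ rounds of push-sum. The \emph{restarted gradient-push algorithm} starts from $x=u=0$ and performs $m$ stages. Each stage consists of
\begin{equation}\label{alg}
\begin{aligned}
&x\leftarrow A_g\big(x-\nabla F(x)-u\big)\qquad\text{repeated $\ell$ times, and then}\\
&u\leftarrow W^g\big(u+\nabla F(x)\big)-\nabla F(x)\qquad\text{once, with a single oracle call.}
\end{aligned}
\end{equation}
The output is $x$. For $m=1$ on a balanced network, this is gradient-push with stepsize $1$ in every $g$-th round and stepsize $0$ otherwise, which is the multi-round scheme of \cite{BBKW}. The second line is gradient tracking \cite{NOS} performed once per stage, as in \cite{LCCC}.

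\begin{thm}\label{thm-up}
Let $\Gamma\ge1$ and $m\ge1$, and choose
\[
q=\Big(\frac{\varepsilon}{3\kappa}\Big)^{1/m},\qquad \ell=\Big\lceil2\kappa\log\frac{8\Gamma}q\Big\rceil,\qquad g=\Big\lceil\frac1\lambda\log\frac{48\kappa\Gamma^2}q\Big\rceil .
\]
Then \eqref{alg} uses $m(\ell+1)g$ rounds and has the following properties.
\begin{enumerate}
\item[(a)] Under (F1) and (F2), its output satisfies $\|x-x_*\|\le\varepsilon$ on every network with $\sigma_W\le\sigma$ and $\Gamma_W\le\Gamma$.
\item[(b)] It has $\cM(W)\le(3\ell+3)^m$ on every balanced network. If $m=1$, then $\cM(W)\le\ell$ on every network.
\end{enumerate}
\end{thm}

To compare the two bounds, take $\kappa=4$, $\Gamma=1$, $\lambda\le1$ and $m\le R$. Theorem \ref{thm-up} gives $O(R^2/(\lambda m))$ rounds and amplification $(CR/m)^m$, with $C$ absolute. Let $\cM_*$ be the least worst-case amplification over balanced networks, among the $\varepsilon$-accurate methods that use $T$ rounds and do not depend on $n$.\begin{itemize}
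\item For $1\le X\le cR$, with suitable absolute constants,
\[
cX\le\log\cM_*\le CX\log(R/X).
\]
\item If $T=O(R/\lambda)$, then the amplification is at least a positive power of $1/\varepsilon$.
\item Amplification $O(R)$ forces $T=\Omega(R^2/\lambda)$. The case $m=1$ attains both orders. In this sense gradient-push is optimal among stable linear methods.
\end{itemize}

The direction of the edges is essential. The following statement is essentially known \cite{LSY,YYZS}, and we include its short proof.

\begin{prop}\label{prop-und}
There is a linear method with one oracle call per round which, on every symmetric network, has $\cM(W)\le T$ after $T$ rounds. On the quadratic costs of Section \ref{sec-2} it satisfies
\[
\|z(T)-x_*\|\le7(1-\sigma_W)^{-1/2}e^{-(1-\sigma_W)T/8}.
\]
\end{prop}

\begin{rem}
The runs constructed for Theorems \ref{thm-low} and \ref{thm-div} are also runs of the \emph{time-independent} oracles $x\mapsto\frac12(I-C_i)x-b_i$ with $\|C_i\|\le1$. So both theorems apply, with no changing costs, to distributed linear fixed-point problems. Problems of this form occur in policy evaluation.
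\end{rem}

\begin{rem}
We do not claim that the growth can be produced by fixed convex costs. For fixed costs, see the dual method of Pang \cite{P}, which converges linearly on directed graphs. Methods that adapt their coefficients to the observed data are also outside our scope. Finally, the factor $\log(R/X)$ between the two bounds above remains open.
\end{rem}

\section{Reduction to two-by-two matrices}\label{sec-4}

In this section we translate accuracy and stability into bounds on $P(D,C)$ for complex $2\times2$ matrices $D$ and $C$. We identify $\mathbb R^4$ with $\mathbb C^2$. If $d>4$, the other coordinates receive Hessian $\frac12I$ and no linear term, so they remain zero.

Fix $N\ge3$, and put $s=\cos(\pi/N)$ and $\Pi=\diag(1,0)$. Let $\Delta_N\subset O(2)$ be the dihedral group of order $2N$, and let $Z_N$ be the group of $N$-th roots of unity. We label the $n=2N^2$ agents by the elements of $G=\Delta_N\times Z_N$ and use the unitary representations
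\[
U_1(O,\zeta)=\diag(1,\zeta),\qquad U_2(O,\zeta)=\zeta O .
\]
Their averages over $G$ are $\bar U_1=\Pi$ and $\bar U_2=0$. For a probability vector $\xi$ on $G$ and $\tau\in(0,1)$, define
\begin{equation}\label{net}
W_{ij}=\tau\,\xi(i^{-1}j)+\frac{1-\tau}n .
\end{equation}
This is a balanced network with $\sigma_W\le\tau$.

\begin{lem}\label{lem-rep}
Let $U\in\{U_1,U_2\}$, $C\in\mathbb C^{2\times2}$ and $b\in\mathbb C^2$. On the network \eqref{net}, give agent $i$ the affine oracle with $C_i=U(i)CU(i)^*$ and $b_i=U(i)b$. Then
\[
z_i=U(i)P(D,C)b,\qquad\text{where }D=\tau\sum_{h\in G}\xi(h)U(h)+(1-\tau)\bar U .
\]
\end{lem}
\begin{proof}
For $v\in\mathbb C^2$ we have $\sum_jW_{ij}U(j)v=U(i)Dv$ and $C_iU(i)v=U(i)Cv$. Now apply Lemma \ref{lem-poly}.
\end{proof}

\begin{prop}\label{prop-acc}
Let $s\ge\sigma$, and let the method be $e^{-R}$-accurate for $\sigma$ on $n$ agents. Then
\begin{equation}\label{acc}
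\Big\|P(\diag(1,w),C)-\frac{2\Pi}{1-C_{11}}\Big\|\le e^{-R}\qquad\text{if }|w|\le\sigma^2,\ C=C^*,\ \|C\|\le\tfrac12 .
\end{equation}
\end{prop}
\begin{proof}
Take $U=U_1$ and $\tau=\sigma$. The convex hull of $Z_N$ contains the disc of radius $s$. Hence $\xi$ can be chosen so that $D=\diag(1,w)$ for any given $|w|\le\sigma s$.

Let $|b|\le1$. The oracles of Lemma \ref{lem-rep} are gradients of quadratic costs with Hessians between $\frac14I$ and $\frac34I$. The average Hessian is $\frac12\diag(1-C_{11},1-C_{22})$, and the average of the $b_i$ is $\Pi b$. Therefore $x_*=2\Pi b/(1-C_{11})$. Since $U_1(i)x_*=x_*$, every agent has error $|P(D,C)b-x_*|$, and \eqref{acc} follows.
\end{proof}

For stability we use the set
\[
\cD=\operatorname{conv}\{\zeta O:\ \zeta\in\mathbb C,\ |\zeta|\le1,\ O\in O(2)\}\subset\mathbb C^{2\times2}.
\]
It is compact, convex and invariant under multiplication by scalars of modulus at most one.

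\begin{lem}\label{lem-D}
The set $\cD$ contains every real matrix of norm at most one, and it has $0$ in its interior. There is a unitary matrix $V$ such that $V\diag(1,w)V^*\in\cD$ for all $|w|\le1$.
\end{lem}
\begin{proof}
By the singular value decomposition, a real contraction is a convex combination of orthogonal matrices. In particular $\cD$ contains $\zeta E$ for each matrix unit $E$ and $|\zeta|\le1$, so it contains a neighborhood of $0$. The rotation through the angle $\theta$ equals $V\diag(e^{\ii\theta},e^{-\ii\theta})V^*$, with $V$ unitary and independent of $\theta$. Multiplying by $e^{-\ii\theta}$ proves the last claim for $|w|=1$, and convexity proves it for $|w|<1$.
\end{proof}

\begin{prop}\label{prop-stab}
For each $D\in s^3\cD$ there is a balanced network $W$ on $n$ agents, with $\sigma_W\le s$, that has the following property. For all $\|C\|\le1$ and $|b|\le1$ there is a run on $W$ in which
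\[
\|z\|=|P(D,C)b| .
\]
Every call of agent $i$ in this run is answered by a quadratic cost with Hessian between $\frac{1-\|C\|}2I$ and $I$ and with gradient $-b_i$ at the origin, where $|b_i|\le1$ and $\sum_ib_i=0$. In particular, $\cM(W)\ge\|P(D,C)\|$.
\end{prop}
\begin{proof}
The rotations form a circle in the space of real matrices, and so do the reflections. The group $\Delta_N$ meets each circle in a regular $N$-gon. Hence $sO\in\operatorname{conv}\Delta_N$ for every $O\in O(2)$. Taking product measures on $G$, we find that $\operatorname{conv}U_2(G)$ contains $s^2\cD$. With $\tau=s$, every $D\in s^3\cD$ therefore occurs in Lemma \ref{lem-rep} for $U=U_2$. Moreover, $\sum_ib_i=n\bar U_2b=0$.

It remains to replace the affine oracle by gradients. Suppose that agent $i$ calls the oracle at a point $x\in\mathbb R^4$. If $C_ix=0$, put $C'=0$. Otherwise choose a symmetric orthogonal $4\times4$ matrix, either a Householder reflection or the identity, that maps $x/|x|$ to $C_ix/|C_ix|$. Let $C'$ be this matrix multiplied by $|C_ix|/|x|$. In both cases $C'$ is symmetric, $\|C'\|\le\|C\|$ and $C'x=C_ix$. We answer the call with the cost
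\[
v\mapsto\tfrac14v^\top(I-C')v-b_i^\top v .
\]
Its gradient at $x$ is the value of the affine oracle, so the run is unchanged.
\end{proof}

\section{Estimates on the polynomial of an accurate method}\label{sec-5}

We now show that \eqref{acc} forces $P$ to be large somewhere on $\cD\times\{\|C\|\le1\}$. We first construct the pair of matrices at which the two estimates will be compared. For $0\le\rho\le\frac18$, put
\[
S=\begin{pmatrix}\sqrt{1+\rho}&-\sqrt\rho\\-\sqrt\rho&\sqrt{1+\rho}\end{pmatrix},\qquad
C_\rho=S^{-1}\Pi S=\begin{pmatrix}\sqrt{1+\rho}\\ \sqrt\rho\end{pmatrix}\begin{pmatrix}\sqrt{1+\rho}&-\sqrt\rho\end{pmatrix}.
\]
Then $(C_\rho)_{11}=1+\rho$ and $\|C_\rho\|=1+2\rho$.

\begin{lem}\label{lem-obl}
For $0\le a\le\frac12$, the real matrix $D_a=S\diag(1,1-a)S^{-1}$ satisfies $\|D_a\|\le e^{2a\rho}$.
\end{lem}
\begin{proof}
We have $D_a=I-aQ$ with $Q=(-\sqrt\rho,\sqrt{1+\rho})^\top(\sqrt\rho,\sqrt{1+\rho})$. For $v\in\mathbb R^2$,
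\[
v^\top Qv=-\rho v_1^2+(1+\rho)v_2^2,\qquad |Qv|^2\le2(1+2\rho)\big(\rho v_1^2+(1+\rho)v_2^2\big).
\]
Since $a(1+2\rho)\le1$, it follows that
\[
|D_av|^2=|v|^2-2a\,v^\top Qv+a^2|Qv|^2\le|v|^2+4a\rho v_1^2\le e^{4a\rho}|v|^2. \qedhere
\]
\end{proof}

The main estimate is the following.

\begin{prop}\label{prop-main}
Let $R\ge200$, $K=\lfloor R/12\rfloor$, $0\le\rho\le\frac18$ and $\rho\lambda\le\frac14$. Let $P$ have degree at most $T$ in its first variable and satisfy \eqref{acc}. Put
\begin{equation}\label{defM}
M=\max\big\{\|P(D,C)\|:\ D\in\cD,\ \|C\|\le e^{-\rho/16}\big\},
\end{equation}
and assume that $M\le e^{R/20}$. If $\rho=0$, then $M\ge K/2$. If $K\rho\ge1$, then
\[
M\ge\frac K6\exp\Big(\frac{3K\rho}{16}-4\rho^2\lambda T\Big).
\]
\end{prop}
\begin{proof}
By Lemma \ref{lem-D} and unitary invariance,
\begin{equation}\label{diagM}
\|P(\diag(1,w),C)\|\le M\qquad\text{if }|w|\le1,\ \|C\|\le e^{-\rho/16}.
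\end{equation}
Apply the operation $\sharp$ to the second variable of $P$. The result $P^\sharp$ is again a polynomial in two noncommuting variables, of degree at most $T$ in the first. Define
\[
\psi(w)=\tr P^\sharp(\diag(1,w),C_\rho),\qquad \psi_*=2\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)(1+\rho)^k .
\]
The weights $2(1-k/K)$ have sum $K+1$, and the mean of $k$ under them is $(K-1)/3$. Jensen's inequality, together with $\log(1+\rho)\ge\frac{15}{16}\rho$ and $K\ge5$, gives
\begin{equation}\label{psistar}
(K+1)e^{K\rho/4}\le\psi_*\le(K+1)e^{K\rho}.
\end{equation}

\emph{Step 1: removing the symmetry of $C$.} Fix $|w|\le\sigma^2$ and let
\[
E(C)=P(\diag(1,w),C)-\frac{2\Pi}{1-C_{11}} .
\]
By \eqref{diagM}, $\|E(C)\|\le M+4\le5e^{R/20}$ for $\|C\|\le\frac12$. Let $\|C\|\le\frac18$, and write $C=C'+\ii C''$ with $C'$ and $C''$ Hermitian of norm at most $\frac18$. For $|\zeta|\le3$ the matrix $C'+\zeta C''$ has norm at most $\frac12$, and it is Hermitian when $\zeta$ is real. Lemma \ref{lem-cx}(c) and \eqref{acc} give
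\[
\|E(C)\|\le\sqrt5\,e^{-19R/40}\qquad\text{for }\|C\|\le\tfrac18 .
\]
We have $\psi(w)-\psi_*=\tr E^\sharp(C_\rho)$ and $8\|C_\rho\|\le10$. Since $10^K\le e^{0.192R}$, Lemma \ref{lem-cx}(d) yields
\begin{equation}\label{inner}
|\psi(w)-\psi_*|\le2\sqrt5\,e^{-19R/40}10^K\le e^{-R/4}\qquad\text{for }|w|\le\sigma^2 .
\end{equation}
On the other hand, \eqref{diagM} and Lemma \ref{lem-cx}(d) give
\begin{equation}\label{outer}
|\psi(w)|\le2M\big((1+2\rho)e^{\rho/16}\big)^K\le2Me^{33K\rho/16}\qquad\text{for }|w|\le1 .
\end{equation}
If $\rho=0$, these two bounds at $w=0$ show that $K+1\le2M+1$, which is the first assertion. From now on let $K\rho\ge1$.

\emph{Step 2: passing to a slowly mixing network.} Let $r=\sigma^{2\rho}$. We apply Lemma \ref{lem-cx}(b) to $\psi-\psi_*$ with $t=\sigma^2$ and $\theta=\rho$. By \eqref{psistar}--\eqref{outer} and $R\ge12K$,
\begin{equation}\label{large}
|\psi(r)-\psi_*|\le e^{-\rho R/4}(2M+K+1)e^{33K\rho/16}\le(2M+K+1)e^{-15K\rho/16}.
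\end{equation}

\emph{Step 3: changing the basis.} Put $a=1-r$, so that $a\le2\rho\lambda\le\frac12$. The trace is invariant under simultaneous conjugation by $S$, and therefore
\[
\psi(r)=\tr P^\sharp(D_a,\Pi).
\]
By Lemmas \ref{lem-D} and \ref{lem-obl}, $\zeta D_a\in\cD$ whenever $|\zeta|=e^{-2a\rho}$. For these $\zeta$, Lemma \ref{lem-cx}(d) gives $\|P^\sharp(\zeta D_a,\Pi)\|\le Me^{K\rho/16}$. This matrix is a polynomial of degree at most $T$ in $\zeta$, so Lemma \ref{lem-cx}(a) at $\zeta=1$ gives
\begin{equation}\label{small}
|\psi(r)|\le2Me^{K\rho/16+2a\rho T}\le2Me^{K\rho/16+4\rho^2\lambda T}.
\end{equation}

Combining \eqref{psistar}, \eqref{large} and \eqref{small}, we obtain
\[
(K+1)\big(e^{K\rho/4}-e^{-15K\rho/16}\big)\le4Me^{K\rho/16+4\rho^2\lambda T}.
\]
Since $K\rho\ge1$, the left-hand side is at least $\frac23Ke^{K\rho/4}$. This proves the second assertion.
\end{proof}

\section{Growth of the sequence}\label{sec-6}

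We now derive the two lower bounds. We shall use that $K\ge R/13$ for $R\ge200$, and that
\begin{equation}\label{choice}
\frac{3K\rho}{16}-4\rho^2\lambda T\ge\frac{K\rho}{16}\qquad\text{if }0\le\rho\le\frac K{32\lambda T}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-low}]
Take $C_0\ge200$. The assumption on $T$ gives $X\le R$, and hence $N^2\ge\frac12C_0^2\max\{1,1/\lambda\}$. Since $\log(1/s)\le\pi^2/N^2$, we have $s\ge\sigma$ and
\begin{equation}\label{sT}
s^{-3T}\le\exp\big(3\pi^2(1+X)/C_0^2\big).
\end{equation}
In particular \eqref{acc} holds, by Proposition \ref{prop-acc}.

Let $\rho_1=K/(32\lambda T)$. Then $\rho_1\le\frac1{384}$, $\rho_1\lambda\le\frac1{384}$ and $K\rho_1\ge X/5408$. Choose $\rho=\rho_1$ if $K\rho_1\ge1$ and $\rho=0$ otherwise, and define $M$ by \eqref{defM}. There are three cases.
\begin{itemize}
\item If $M>e^{R/20}$, then $M\ge\frac R{40}e^{X/40}$.
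\item If $M\le e^{R/20}$ and $K\rho_1\ge1$, then Proposition \ref{prop-main} and \eqref{choice} give $M\ge\frac K6e^{K\rho_1/16}$.
\item If $M\le e^{R/20}$ and $K\rho_1<1$, then $X\le5408$, and Proposition \ref{prop-main} gives $M\ge K/2$.
\end{itemize}
In all cases $M\ge c_1Re^{c_1X}$, with an absolute constant $c_1>0$ that does not depend on $C_0$.

Let $(D,C)$ attain the maximum in \eqref{defM}. By Lemma \ref{lem-cx}(a), there is $\zeta$ with $|\zeta|=s^3$ and $\|P(\zeta D,C)\|\ge s^{3T}M$. Proposition \ref{prop-stab} then gives a balanced network with $\sigma_W\le s$ and $\cM(W)\ge s^{3T}M$. We take $C_0$ so large that $3\pi^2/C_0^2\le c_1/2$, and the theorem follows from \eqref{sT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-div}]
Fix
\[
\rho=\min\Big\{\frac18,\frac1{4\lambda},\frac\omega{832\lambda}\Big\},\qquad \eta=\frac{\rho\,\omega}{416}.
\]
Then fix $N$ so large that $s\ge\sigma$ and $s^{-4}\le e^{\eta/2}$. Let $P_T$ be the polynomial of the output $z(T)$ for $n=2N^2$ agents, and let $M_T$ be the corresponding maximum \eqref{defM}.

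For large $T$, the output is $e^{-R}$-accurate with $R=\omega T/2$. Moreover, $R\ge200$, $K\ge\omega T/26$, $K\rho\ge1$ and $\rho\le K/(32\lambda T)$. Proposition \ref{prop-main} and \eqref{choice} give
\begin{equation}\label{MT}
M_T\ge\min\{e^{R/20},e^{K\rho/16}\}\ge e^{\eta T}\qquad\text{for all large }T .
\end{equation}

Consider the bounded open set $\Omega=\operatorname{int}(s^3\cD)\times\{\|C\|<e^{-\rho/32}\}\subset\mathbb C^8$ and the continuous subharmonic functions
\[
v_T=\frac1T\max\{0,\log\|P_T\|\} .
\]
Suppose that $v_T\to0$ at every point of $\Omega$. Then the relatively closed sets $\{v_T\le1\text{ for all }T\ge j\}$, $j\ge1$, cover $\Omega$. By Baire's theorem one of them contains a closed ball. The total degree of $P_T$ is $O(T)$. Applying Lemma \ref{lem-cx}(a) on the complex lines through the center of that ball, we see that the $v_T$ are uniformly bounded on $\Omega$. By dominated convergence, $v_T\to0$ in $L^1(\Omega)$. By the sub-mean value inequality, $v_T\to0$ uniformly on compact subsets.

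One such compact subset is $s^4\cD\times\{\|C\|\le e^{-\rho/16}\}$. Lemma \ref{lem-cx}(a) now gives
\[
M_T\le s^{-4T}e^{\eta T/4}\le e^{3\eta T/4}
\]
for large $T$, which contradicts \eqref{MT}.

Hence $\limsup_T\|P_T(D,C)\|^{1/T}>1$ at some point $(D,C)\in\Omega$. The same holds for $|P_T(D,C)b|$, where $b$ is one of the two coordinate vectors. The run of Proposition \ref{prop-stab} for these $D$, $C$ and $b$ is defined call by call, so a single infinite run serves for all $T$. It has the required properties with $\mu=\frac12(1-e^{-\rho/32})$.
\end{proof}

\section{Convergence estimates}\label{sec-7}

\begin{proof}[Proof of Theorem \ref{thm-up}]
(a) Put $\nu=\Gamma\sigma^g$, so that $\nu\le\beta q/(48\Gamma)$. We have
\[
W^g-W^\infty=(W-W^\infty)^g,\qquad A_g-J=\diag(W^g1_n)^{-1}(W^g-W^\infty)(I-J).
\]
By the definition of $\Gamma_W$, it follows that
\[
\|W^g\|\le\Gamma,\qquad\|W^g-W^\infty\|\le\nu,\qquad\|A_g-J\|\le\nu .
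\]
Column stochasticity preserves $\sum_iu_i=0$. Let $\bar x$ be the average of the $x_i$, and consider the two quantities
\[
Y=|\bar x-x_*|+2\|x-\bar x\|,\qquad Z=\|u+\nabla F(x_*)\| .
\]
Note that $\|x-x_*\|\le Y$.

One inner step maps $x$ to $x^+$, where $x^+-x_*=A_gv$ and $v=x-x_*-\nabla F(x)-u$. Here $\|v\|\le2Y+Z$. The map $I-\nabla f$ is a $(1-\beta)$-contraction, so the average $\bar v$ satisfies
\[
|\bar v|\le|\bar x-x_*-\nabla f(\bar x)|+\|x-\bar x\|\le(1-\beta)|\bar x-x_*|+\|x-\bar x\|\le(1-\beta)Y .
\]
Writing $A_gv=\bar v+(A_g-J)v$, we get
\[
Y^+\le(1-\beta)Y+3\nu(2Y+Z)\le(1-\beta/2)Y+3\nu Z .
\]
Let $Y,Z$ be the values at the start of a stage and $Y',Z'$ the values at its end. Iterating $\ell$ times gives
\[
Y'\le e^{-\beta\ell/2}Y+\frac{6\nu}\beta Z\le\frac q{8\Gamma}(Y+Z).
\]
The vector $u+\nabla F(x_*)$ has sum zero, so $W^\infty$ annihilates it. The second line of \eqref{alg} can therefore be written as
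\[
u'+\nabla F(x_*)=(W^g-W^\infty)\big(u+\nabla F(x_*)\big)+(W^g-I)\big(\nabla F(x)-\nabla F(x_*)\big).
\]
This gives $Z'\le\nu Z+2\Gamma Y'$, and hence $Y'+Z'\le q(Y+Z)$. Initially $Y=|x_*|\le\kappa$ and $Z\le1+\kappa$. After $m$ stages the error is at most $3\kappa q^m=\varepsilon$.

(b) On a balanced network, $A_g=W^g$ has norm one. By \eqref{nonexp}, one stage gives
\[
\|x'\|\le\|x\|+\ell(1+\|u\|),\qquad\|u'\|\le\|u\|+2(1+\|x'\|).
\]
So $1+\|x\|+\|u\|$ grows by a factor of at most $3\ell+3$ per stage. If $m=1$, then $u=0$ during the inner steps. The matrix $A_g$ is nonnegative and row stochastic on every network, so $\max_i|x_i|$ grows by at most $1$ per step.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-und}]
Let $\widetilde W=(I+W)/2$. Starting from $x=u=0$, iterate
\[
v=x-\nabla F(x),\qquad x^+=\widetilde W(v-u),\qquad u^+=v-x^+,
\]
and output $x$. This is the method of \cite{LSY,YYZS}. Put $B=(I-\widetilde W)^{1/2}$. By induction $u=Bh$, where $h$ starts at $0$ and $h^+=\widetilde Wh+Bv$. The vector $h$ has sum zero. Since $0\preceq\widetilde W\preceq I$ and $\widetilde W+B^2=I$,
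\begin{equation}\label{rot}
\|x^+\|^2+\|h^+\|^2\le\|\widetilde W^{1/2}(v-Bh)\|^2+\|\widetilde Wh+Bv\|^2=\|v\|^2+\|\widetilde W^{1/2}h\|^2 .
\end{equation}
By \eqref{nonexp}, the quantity $(\|x\|^2+\|h\|^2)^{1/2}$ grows by at most $1$ per round. Thus $\cM(W)\le T$.

For the quadratic costs, let $h_*$ be the solution of $Bh_*=-\nabla F(x_*)$ with sum zero. Then $(x_*,h_*)$ is a fixed point, and \eqref{rot} holds for the differences from it. We have $\|I-H_i\|\le\frac34$, and $\widetilde W\preceq\frac{1+\sigma_W}2I$ on vectors with sum zero. Hence $\|x-x_*\|^2+\|h-h_*\|^2$ is multiplied by at most $1-(1-\sigma_W)/4$ in each round. Since $|x_*|\le4$ and $\|\nabla F(x_*)\|\le4$, its initial value is at most $16+32/(1-\sigma_W)$. This gives the stated bound.
\end{proof}

\appendix
\section{An intuition behind the lower bound}

This appendix is not used in the proofs. A method of accuracy $e^{-R}$ must behave like gradient descent on the \emph{averaged} cost for about $R$ steps. It can recognize the average only as the slowest mode of $W$. On a poorly connected network other modes are also slow, and the method treats one of them as if it were the average.

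If $W$ is symmetric, the projection onto that mode is orthogonal, and the projected curvature of convex costs is still nonnegative. If $W$ is directed, the projection can be oblique. The curvature seen by the slow mode can then be negative, say $-\rho/2$, as the identity $(C_\rho)_{11}=1+\rho$ shows. This produces a growth $e^{c\rho R}$.

The method still separates this mode from a second one when their decay rates differ by about $\rho\lambda$. By Lemma \ref{lem-obl}, the required obliqueness then costs a damping of only $\rho^2\lambda$ per round. The net growth is $\exp(c\rho R-C\rho^2\lambda T)$, and the best choice of $\rho$ gives the exponent $R^2/(\lambda T)$.

\end{document}
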